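# Optimal Data-Adaptive Censoring for Tracking Large-Scale Regressions over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censoring lets a network discard most of its streaming data, but neither the best censoring rule nor the accuracy that must be given up is known for tracking problems. This paper determines both when the unknown vector is high-dimensional and follows linear Gauss–Markov dynamics. Nodes may have different statistics, regressors need not be Gaussian, and each decision may depend arbitrarily on the current datum and on everything retained earlier. The minimum mean-square deviation is given by a deterministic recursion. It is attained at every node, without a fusion center, by innovation thresholding combined with a Kalman recursion whose information matrix is loaded to account for silence. The key fact is that the posterior under hard thresholding stays within bounded relative entropy of a Gaussian law as the dimension grows. After a suitable enlargement of the record, a similar approximation holds under every rule. For isotropic models, the optimal steady-state error solves two explicit scalar equations.

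## I. Introduction

Networks that monitor a changing environment often collect more data than they can store or transmit. Data-adaptive censoring addresses this by dropping the observations that the current estimate already predicts well. Wang, Yu, Ling, Berberidis and Giannakis [1] developed decentralized recursive least-squares (RLS) algorithms of this kind. They proved an $O(\ln t/t)$ error bound for a constant parameter vector, and examined tracking only by simulation.

Behind such algorithms lies a design question. If a prescribed fraction of the data must be discarded, how well can the network track the unknown vector, and with which rule and estimator? The question is difficult because silence is informative. It makes the posterior non-Gaussian, and its meaning depends on the rule being designed. We answer the question exactly in the limit of many unknowns.

### A. Related works

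Innovation-based censoring was developed for centralized regression in [2] and for Kalman filtering in [3]. Like [1], these works study particular algorithms. Cramér–Rao analyses of censored estimation appear in [4], [5], for a constant parameter of fixed dimension.

In event-triggered estimation, threshold rules are known to be optimal when the sensor observes a scalar state [6], or a vector state with scaled orthogonal dynamics [7]. For partial and noisy observations, the filter of [8] is derived by assuming a Gaussian predictive distribution. The function $b$ in (3) below already occurs in its covariance update. The randomized triggers of [9] preserve Gaussianity exactly, but form a restricted class. In [8], [9] the estimator knows the observation matrix. Here, as in [1], the regressor is discarded along with the response.

Exact high-dimensional analyses of data selection treat a fixed target, a prescribed learner, and selection based on a pilot model or an earlier fit [10]–[12]. Without censoring, large random Riccati recursions were studied in [13].

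The proofs borrow several tools. They are Gaussian assumed-density filtering [14], Talagrand's transportation inequality [15], the quadratic-form condition of [16], and fixed-point equivalents for random matrices as in [17]. Inserting rank-one terms one at a time goes back to [18].

### B. Our contributions and organization

Section II defines the model, a deterministic error function $V_q$, and a decentralized algorithm. Section III shows that the censored posterior is nearly Gaussian (Theorem 1), that no rule and estimator can improve on $V_q$ (Theorem 2), and that the algorithm attains it (Theorem 3). Theorem 4 gives the steady state of isotropic models, which Section IV evaluates. We are not aware of an earlier exact solution of this joint design problem for a partially observed, time-varying vector.

*Notation.* Symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Euclidean (or spectral), Frobenius and nuclear norms. The standard Gaussian density and tail are $\phi$ and $Q$, and $\mathrm{KL}$ is relative entropy.

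## II. Context and Algorithms

### A. Problem statement

A connected network has $J$ nodes and diameter at most $d$, where $d\ge1$. In slot $t=1,\dots,T$, node $j$ receives $(\mathbf h_j(t),x_j(t))\in\mathbb R^p\times\mathbb R$, where

$$
\mathbf s_0(t)=\mathbf A\mathbf s_0(t-1)+\boldsymbol\zeta(t),\qquad x_j(t)=\mathbf h_j^T(t)\mathbf s_0(t)+\epsilon_j(t). \tag{1}
$$

Here $\mathbf A=\mathbf I+\mathbf F/p$, $\mathbf s_0(0)\sim\mathcal N(\mathbf 0,\boldsymbol\Gamma)$, $\boldsymbol\zeta(t)\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma/p)$, $\epsilon_j(t)\sim\mathcal N(0,\sigma_j^2)$, and $E[\mathbf h_j(t)\mathbf h_j^T(t)]=\mathbf R_j/p$. With this scaling, the coordinates can move by order one in the time needed to collect $p$ equations. The matrices need not commute, and $\mathbf A$ may be unstable.

Number the data by $i=(t-1)J+j\le n:=JT$, abbreviated as $i=(t,j)$. Let $c_i=1$ if datum $i$ is retained and $c_i=0$ if it is censored. The *record* $\mathcal F_i$ consists of an independent random seed and $\{c_l,c_l\mathbf h_l,c_lx_l\}_{l\le i}$.

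A *policy* makes each $c_i$ a measurable function of $(\mathcal F_{i-1},\mathbf h_i,x_i)$. An *estimator* $\mathbf s(t)$ is any function of $\mathcal F_{Jt}$, and its mean-square deviation is

$$
\mathrm{MSD}(t):=p^{-1}E\|\mathbf s(t)-\mathbf s_0(t)\|^2 .
$$

This class allows instantaneous network-wide sharing and unlimited computation. Its only restriction is that censored data are lost. It contains the three algorithms of [1] with known noise variances and any forgetting factor.

For an array $X=\{X_i\}=\{X_j(t)\}$, define

$$
\langle X\rangle:=\max_{j,I}\frac1p\sum_{t\in I}X_j(t),\qquad \|X\|_w:=\max\{\langle X\rangle,\langle -X\rangle\}, \tag{2}
$$

where $I$ ranges over intervals of slots, including the empty one. A *schedule* is an array $q$ with entries in $[0,1]$. Thus $\|c-q\|_w\to0$ means that, in every time window, each node retains the scheduled number of data up to $o(p)$. The arrays $X^{\le i}$ and $X^{<i}$ keep the indicated entries and set the others to zero.

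### B. An equivalent uncensored model

For $q\in(0,1]$ and $z\sim\mathcal N(0,1)$, let

$$
\tau(q):=Q^{-1}(q/2),\qquad b(q):=E\big[(z^2-1)1_{\{|z|>\tau(q)\}}\big]=2\tau(q)\phi(\tau(q)), \tag{3}
$$

with $\tau(0)=\infty$ and $b(0)=0$. The function $b$ is continuous with values in $[0,1]$. It is concave because $b'(q)=\tau^2(q)-1$.

Given an array $X\ge0$, suppose that one observes $(X_j(u)\mathbf R_j/p)^{1/2}\mathbf s_0(u)$ in independent $\mathcal N(\mathbf 0,\mathbf I)$ noise, for all $j$ and $u$. Let $\mathbf C(u,u)$ be the Kalman smoothing covariance of $\mathbf s_0(u)$ in this model. With $\mathbf R_0:=\mathbf I$, put

$$
\psi_j(u;X):=p^{-1}\mathrm{tr}(\mathbf R_j\mathbf C(u,u)),\qquad j=0,\dots,J.
$$

For a schedule $q$ and an array $\rho\ge0$, define $W_j(u)=W_j(u;q,\rho)$ by

$$
W_j(u)=\psi_j(u;X),\qquad X_l(u)=\rho_l(u)+\frac{q_l(u)}{\sigma_l^2+W_l(u)}, \tag{4}
$$

for $0\le j\le J$ and $1\le l\le J$. Lemma 2 shows that the solution is unique and can be found by iteration. Finally, for $i=(t,j)$ in increasing order, set

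$$
v_i:=W_j(t;q^{<i},\rho^{<i}),\qquad \rho_i:=\frac{b(q_i)}{\sigma_j^2+v_i},\qquad V_q(t):=W_0(t;q^{\le Jt},\rho^{\le Jt}). \tag{5}
$$

Retained data enter (4) through a *smoothing* variance. Silence enters through $\rho_i$, which is fixed by the *prediction* variance at the time of censoring.

### C. Censoring-based tracking with loading

Start from $\hat{\mathbf s}=\mathbf 0$ and $\mathbf P=\boldsymbol\Gamma$. Each slot begins with

$$
\hat{\mathbf s}\leftarrow\mathbf A\hat{\mathbf s},\qquad \mathbf P\leftarrow\mathbf A\mathbf P\mathbf A^T+\boldsymbol\Sigma/p. \tag{6}
$$

Each datum $i=(t,j)$ of the slot is then processed by the following assignments, in order:

$$
\mathbf P^{-1}\leftarrow\mathbf P^{-1}+\rho_i\mathbf R_j/p,\qquad \hat{\mathbf s}\leftarrow\hat{\mathbf s}+\mathbf P\boldsymbol\mu_i, \tag{7}
$$

$$
\mathbf P^{-1}\leftarrow\mathbf P^{-1}+c_i\mathbf h_i\mathbf h_i^T/\sigma_j^2,\qquad \hat{\mathbf s}\leftarrow\hat{\mathbf s}+c_i\mathbf P\mathbf h_i(x_i-\mathbf h_i^T\hat{\mathbf s})/\sigma_j^2. \tag{8}
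$$

Step (8) is the censored RLS update, and (7) is the loading. The vector $\boldsymbol\mu_i$ is needed only to analyze general policies.

> **Algorithm 1** (node $j$, slot $t$, with $i=(t,j)$ and $\rho,v$ precomputed from (5))
>
> 1. If $t\le d$, set $\mathbf s_j(t)=\mathbf 0$. Otherwise process slot $t-d$ by (6)–(8) with $\boldsymbol\mu\equiv\mathbf 0$, and set $\mathbf s_j(t)=\mathbf A^d\hat{\mathbf s}$.
> 2. Censor the new datum if $|x_i-\mathbf h_i^T\mathbf s_j(t)|\le\tau(q_i)\sqrt{\sigma_j^2+v_i}$.
> 3. Otherwise send $(i,\mathbf h_i,x_i)$ to all nodes along a shortest-path tree, one hop per slot.

**Remark 1.** All data retained in slot $t-d$ reach every node before slot $t$, so all nodes compute the same estimate. A retained datum crosses $J-1$ links, and a censored datum crosses none.

## III. Development and performance analysis

### A. Derivation of the loading

Consider any policy and a datum $i=(t,j)$. Let $\mathcal N(\hat{\mathbf s},\mathbf P)$ be the law maintained just before (7). If this were the posterior, the response would be

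$$
x_i=\mathbf h_i^T\hat{\mathbf s}+\omega z,\qquad \omega^2:=\sigma_j^2+\mathbf h_i^T\mathbf P\mathbf h_i,
$$

with $z\sim\mathcal N(0,1)$ independent of $\mathbf h_i$. Let $\hat E$ denote expectation over $(\mathbf h_i,z)$ in this model, with the record held fixed. Define

$$
\hat q_i:=\hat E[c_i],\qquad \boldsymbol\mu_i^*:=-\hat E[c_iz\mathbf h_i/\omega],\qquad \rho_i^*:=\hat E[c_i(z^2-1)/\omega^2]. \tag{9}
$$

Appendix A shows that the probability of silence, as a function of $\mathbf e=\mathbf s_0(t)-\hat{\mathbf s}$, is close to a constant plus $\boldsymbol\mu_i^{*T}\mathbf e-\rho_i^*\mathbf e^T\mathbf R_j\mathbf e/(2p)$. Step (7) multiplies the Gaussian density by the exponential of this quadratic. Whatever the rule, the curvature has the shape of $\mathbf R_j$. The rule controls only its size $\rho_i^*$, which thresholding $|z|$ maximizes to leading order.

For the lower bound, we also allow a *side observation* after (8). It equals $(\nu_i\mathbf R_j/p)^{1/2}\mathbf s_0(t)$ plus independent $\mathcal N(\mathbf 0,\mathbf I)$ noise, where $\nu_i\ge0$ is $\mathcal F_{i-1}$-measurable. It is added to the record and processed by an ordinary Kalman update.

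Let $(\hat{\mathbf s}_i,\mathbf P_i)$ be the state of the recursion after datum $i$, and let $\mathcal P_i$ be the true law of $\mathbf s_0(t)$ given $\mathcal F_i$. Put

$$
K_i:=E\,\mathrm{KL}\big(\mathcal P_i\,\|\,\mathcal N(\hat{\mathbf s}_i,\mathbf P_i)\big),\qquad K_0=0 .
$$

### B. Optimality analysis

We let $p\to\infty$ with $T\le\alpha p$. The quantities $\alpha$, $J$, $d$, $\sigma_j>0$ and $C_0$ are fixed.

**(as1)** *The initial state, process noises, observation noises and regressors are mutually independent. Moreover, $\boldsymbol\Gamma\succ\mathbf 0$, and the spectral norms of $\mathbf F,\boldsymbol\Sigma,\boldsymbol\Gamma,\mathbf R_j$ are at most $C_0$.*

**(as2)** *For every symmetric $\mathbf M$ and every $i$, $\mathrm{Var}(\mathbf h_i^T\mathbf M\mathbf h_i)\le C_0\|\mathbf M\|_F^2/p^2$.*

For instance, (as2) holds if $\mathbf h_j(t)$ is $(\mathbf R_j/p)^{1/2}$ times a vector of independent standardized entries with bounded fourth moments.

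Both assumptions are in force from now on, and $p$ is sufficiently large. The symbol $L$ denotes a fixed bound on coefficients, and $C$ a constant depending only on the fixed quantities. The $o(1)$ terms in Theorems 2 and 3 are uniform over policies, schedules and $t\le T$.

**Theorem 1.** *Take any policy, and run the recursion with $\boldsymbol\mu_i=\boldsymbol\mu_i^*$, $\rho_i=\rho_i^*$ and $\max\{0,-\rho_i^*\}\le\nu_i\le L$. If $\delta\in(0,1)$ and $\hat q_i\notin(1-\delta,1)$ for all $i$, then*

$$
\max_{i\le n}K_i\le e^{C/\delta}.
$$

This bound does not grow with $p$, although it concerns the whole $p$-dimensional posterior after order $p$ hard decisions. No side observations are needed when $\rho_i^*\ge0$, as is the case for the rule $c_i=1_{\{|z|>\tau\}}$.

The next two theorems form the main result.

**Theorem 2.** *For every policy there is a random schedule $\hat q$ with $E\|c-\hat q\|_w=o(1)$ such that every estimator satisfies*

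$$
\mathrm{MSD}(t)\ge E[V_{\hat q}(t)]-o(1),\qquad t\le T .
$$

**Theorem 3.** *Fix $\delta>0$. For every deterministic schedule with $q_i\le1-2\delta$, Algorithm 1 satisfies $E\|c-q\|_w=o(1)$, and at every node*

$$
\mathrm{MSD}(t)=V_q(t)+o(1),\qquad t\le T .
$$

The joint design of rule and estimator thus reduces to choosing a deterministic schedule. The optimal error depends on the regressors only through their second moments.

### C. Threshold setting and steady state

**Corollary 1.** *In (i) and (iii), let $q_j(t)\equiv1-\pi_j^*$ for fixed censoring ratios $\pi_j^*\in(0,1)$.*

*(i) Every policy with $E\langle c-q\rangle\to0$ has $\mathrm{MSD}(t)\ge V_q(t)-o(1)$. Hence Algorithm 1 is asymptotically optimal at all times simultaneously.*

*(ii) Every policy that retains at most $k$ data in total has $\mathrm{MSD}(t)\ge\inf\{V_q(t):\sum_iq_i\le k\}-o(1)$. Algorithm 1 attains this bound while retaining at most $k+o(p)$ data on average.*

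*(iii) Suppose $E\|c-q\|_w\to0$ and each decision $c_i$ ignores $x_i$, as in random or leverage-based sampling. Then the best estimator has $\mathrm{MSD}(t)=W_0(t;q^{\le Jt},0)+o(1)$, which is $V_q(t)$ with $b$ replaced by zero.*

**Theorem 4.** *Let $\mathbf F=f\mathbf I$ with $f\le0$, $\boldsymbol\Sigma=\varsigma\mathbf I$ with $\varsigma>0$, $\boldsymbol\Gamma=\gamma\mathbf I$, $\mathbf R_j=\mathbf I$ and $\sigma_j=\sigma$. For a constant schedule $q\in(0,1]$, put $\bar q=Jq$ and $\bar b=Jb(q)$. Then*

$$
v:=\lim_{a\to\infty}\lim_{p\to\infty}V_q(\lfloor ap\rfloor)
$$

*exists. It is determined by the unique positive solution $(v,w)$ of*

$$
\frac{\varsigma^2}{4w^2}=f^2+\varsigma\Big(\frac{\bar b}{\sigma^2+v}+\frac{\bar q}{\sigma^2+w}\Big), \tag{10}
$$

$$
\frac{\bar b\,v}{\sigma^2+v}+\frac{\bar q\,w}{\sigma^2+w}+\bar q\ln\frac{\sigma^2+v}{\sigma^2+w}=f+\frac{\varsigma}{2w}. \tag{11}
$$

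*The same holds with $\bar b=0$ for the policies of Corollary 1(iii).*

**Remark 2.** For a constant target ($f=\varsigma=0$), the number of retained data per unknown needed to reach MSD $v$ at a constant censoring ratio is

$$
\kappa=\theta(\sigma^2+v)^\theta\int_v^\gamma\frac{(\sigma^2+u)^{1-\theta}}{u^2}\,du,\qquad \theta:=\frac{q}{q+b(q)}. \tag{12}
$$

Since $\theta\to0$ as $q\to0$, any fixed accuracy can be reached with far fewer retained equations than unknowns.

## IV. Numerical Evaluation

Table I solves (10)–(11) for a random walk with $J=1$, $f=0$ and $\sigma^2=\varsigma=1$. The entries are values of the limit formulas, not simulation results.

**Table I.** Minimum steady-state MSD.

| Censoring ratio $\pi^*$ | 0 | 0.6 | 0.9 | 0.99 |
|---|---|---|---|---|
| Over all policies | 1.42 | 1.67 | 2.89 | 12.3 |
| Over policies that ignore the current response | 1.42 | 2.70 | 8.17 | 69.6 |

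Discarding 90% of the data optimally about doubles the error. Doing so without looking at the responses multiplies it by almost six.

## V. Concluding Remarks

In high dimension, silence acts as a Gaussian side channel. Innovation thresholding maximizes its strength, and loading the information matrix extracts all of it.

The results assume Gaussian state and noise, known statistics, and a fixed number of nodes. The steady state is taken after $p\to\infty$. The resource optimized is the number of retained data, and no claim is made about minimum arithmetic cost. Nodes that keep summaries of their censored data fall outside the lower bound.

## Appendix A: Proof of Theorem 1

We use two facts about a Gaussian law $\mathcal G$ with covariance at most $C\mathbf I$.

- *Poincaré inequality.* For smooth $g$, $\mathrm{Var}_{\mathcal G}(g)\le CE_{\mathcal G}\|\nabla g\|^2$.
- *Talagrand's inequality* [15]. Every law $\mathcal P$ admits a coupling $\mathbf s\sim\mathcal P$, $\mathbf s'\sim\mathcal G$ with $E\|\mathbf s-\mathbf s'\|^2\le2C\,\mathrm{KL}(\mathcal P\|\mathcal G)$.

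**Lemma 1.** *Suppose that, for all $i$, the coefficients $\rho_i,\nu_i,\boldsymbol\mu_i$ are $\mathcal F_{i-1}$-measurable, that $|\rho_i|,\nu_i,\sqrt p\|\boldsymbol\mu_i\|\le L$, and that $\rho_i+\nu_i\ge0$. Then, for $\delta\in(0,1)$,*

$$
K_i\le K_{i-1}+\frac{C(1+K_{i-1})}{\delta p}+CE\big[p\|\boldsymbol\mu_i-\boldsymbol\mu_i^*\|^2+(\rho_i-\rho_i^*)^2\big]+\Pr(1-\delta<\hat q_i<1). \tag{13}
$$

*Moreover, any rule $c_i$ applied to datum $i$, with $\hat q_i=\hat E[c_i]$, satisfies*

$$
E\big(E[c_i|\mathcal F_{i-1}]-\hat q_i\big)^2\le C(1+K_{i-1})/p. \tag{14}
$$

*Proof.* Condition on $\mathcal F_{i-1}$ and drop the indices. Let $\mathcal P$ and $\mathcal G=\mathcal N(\hat{\mathbf s},\mathbf P)$ be the true and maintained laws of the current state just before (7). Put $k=\mathrm{KL}(\mathcal P\|\mathcal G)$.

A time update applies the same Markov kernel to both laws, so $E[k]\le K_{i-1}$. In total, each datum adds a positive semidefinite matrix to $\mathbf P^{-1}$. Hence $\mathbf P$ is bounded by the prior covariance of the state, which is at most $C\mathbf I$.

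**Stage 1.** Given the state $\mathbf s$, the probability of silence is

$$
S(\mathbf s)=E_{\mathbf h}\,g(\mathbf h,\mathbf h^T\mathbf s),\qquad g(\mathbf h,y):=\int(1-c(\mathbf h,x))\,\frac1\sigma\phi\Big(\frac{x-y}\sigma\Big)dx .
$$

For any rule, the first three $y$-derivatives of $g$ are bounded by $C$. Also, $E|\mathbf h^T\mathbf u|\le C/\sqrt p$ for unit $\mathbf u$. Therefore $S$ and $\ell(\mathbf s):=-E_{\mathbf h}g''(\mathbf h,\mathbf h^T\mathbf s)$ are bounded and $C/\sqrt p$-Lipschitz. Write

$$
\nabla^2S=-\ell\,\mathbf R/p+\boldsymbol\Delta,\qquad \boldsymbol\Delta:=E_{\mathbf h}\big[g''\,(\mathbf h\mathbf h^T-\mathbf R/p)\big].
$$

By (as2), $|\mathrm{tr}(\mathbf M\boldsymbol\Delta)|\le C\|\mathbf M\|_F/p$ for symmetric $\mathbf M$. Thus $\|\boldsymbol\Delta\|_F\le C/p$ everywhere.

Averaging over $\mathcal G$ replaces the noise density by the $\mathcal N(\mathbf h^T\hat{\mathbf s},\omega^2)$ density. This gives

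$$
\bar S:=E_{\mathcal G}S=1-\hat q,\qquad E_{\mathcal G}\nabla S=\boldsymbol\mu^*,\qquad E_{\mathcal G}\ell=\rho^* .
$$

The Lipschitz bound, together with the Poincaré and Talagrand inequalities, yields

$$
E_{\mathcal P}(S-\bar S)^2\le C(1+k)/p, \tag{15}
$$

and (14) follows.

**Stage 2.** With $\mathbf e=\mathbf s-\hat{\mathbf s}$, define the remainder

$$
r(\mathbf s):=S(\mathbf s)-\bar S-\boldsymbol\mu^T\mathbf e+\frac{\rho}{2p}\big(\mathbf e^T\mathbf R\mathbf e-\mathrm{tr}(\mathbf R\mathbf P)\big).
$$

Then $E_{\mathcal G}r=0$, $E_{\mathcal G}\nabla r=\boldsymbol\mu^*-\boldsymbol\mu$, and $\nabla^2r=(\rho-\ell)\mathbf R/p+\boldsymbol\Delta$. Apply the Poincaré inequality to each component of $\nabla r$, and then to $\ell$, to obtain

$$
E_{\mathcal G}\|\nabla r\|^2\le\|\boldsymbol\mu-\boldsymbol\mu^*\|^2+C(\rho-\rho^*)^2/p+C/p^2 .
$$

Since $\|\nabla^2r\|\le C/p$ everywhere,

$$
r(\mathbf s)\le r(\mathbf s')+p\|\nabla r(\mathbf s')\|^2+C\|\mathbf s-\mathbf s'\|^2/p .
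$$

Averaging over Talagrand's coupling gives

$$
E_{\mathcal P}r\le C(1+k)/p+p\|\boldsymbol\mu-\boldsymbol\mu^*\|^2+C(\rho-\rho^*)^2. \tag{16}
$$

**Stage 3.** Step (7) produces a Gaussian law $\mathcal G'$, with covariance $\mathbf P'\preceq C\mathbf I$, whose density relative to $\mathcal G$ is $\exp(\boldsymbol\mu^T\mathbf e-\rho\mathbf e^T\mathbf R\mathbf e/(2p))/\mathcal Z$. Here

$$
\ln\mathcal Z=-\tfrac12\ln\det(\mathbf I+\rho\mathbf P\mathbf R/p)+\tfrac12\boldsymbol\mu^T\mathbf P'\boldsymbol\mu\le-\frac{\rho\,\mathrm{tr}(\mathbf R\mathbf P)}{2p}+\frac Cp .
$$

Consequently,

$$
\mathrm{KL}(\mathcal P\|\mathcal G')\le k+E_{\mathcal P}r-E_{\mathcal P}S+\bar S+C/p. \tag{17}
$$

The same bound on $\ln\mathcal Z$ gives $\mathrm{KL}(\mathcal G\|\mathcal G')\le C/p$. Talagrand's inequality and the Lipschitz bound then imply $|\bar S-E_{\mathcal G'}S|\le C/p$.

**Stage 4.** Let $m$ and $m'$ be the predictive densities of $x$ given $\mathbf h$ under $\mathcal P$ and $\mathcal G'$. If the datum is retained, both laws are updated by Bayes' rule, so their log density ratio changes by $\ln(m'/m)$. The expected contribution is

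$$
E_{\mathbf h}\int c\,m\ln\frac{m'}m\,dx\le E_{\mathbf h}\int c\,(m'-m)\,dx=E_{\mathcal P}S-E_{\mathcal G'}S .
$$

If the datum is censored, only $\mathcal P$ changes. The expected contribution is $E_{\mathcal P}[S\ln(S/E_{\mathcal P}S)]$. It is always at most $1$, and it vanishes when $\bar S=0$, since then $S\equiv0$. For $\bar S\ge\delta$, it is at most

$$
E_{\mathcal P}\big[S\ln(S/\bar S)-S+\bar S\big]\le E_{\mathcal P}(S-\bar S)^2/\delta .
$$

The side observation updates both laws with the same likelihood, so by the chain rule it cannot increase the expected relative entropy. Adding these contributions to (17), and using (15) and (16), proves (13). ∎

The coefficients in (9) satisfy $|\rho_i^*|\le C$ and $\sqrt p\|\boldsymbol\mu_i^*\|\le C$. Under the hypotheses of Theorem 1, (13) therefore reads $1+K_i\le(1+C/(\delta p))(1+K_{i-1})$. Iterating over $n\le J\alpha p$ data proves the theorem. ∎

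We record one consequence, valid in the setting of Lemma 1. For $i=(t,j)$ and any $\mathcal F_i$-measurable $\mathbf s$, Talagrand's coupling and Minkowski's inequality give

$$
\sqrt{E\|\mathbf s-\mathbf s_0(t)\|^2}\ge\sqrt{E\,\mathrm{tr}\mathbf P_i}-\sqrt{CK_i},\qquad
\sqrt{E\|\hat{\mathbf s}_i-\mathbf s_0(t)\|^2}\le\sqrt{E\,\mathrm{tr}\mathbf P_i}+\sqrt{CK_i}. \tag{18}
$$

## Appendix B: Deterministic Form of the Covariance

Let $\mathbf K$ be the prior covariance of $(\mathbf s_0(1),\dots,\mathbf s_0(T))$. For a block-diagonal information matrix $\mathbf D\succeq\mathbf 0$, the smoothing covariance is

$$
\mathbf C=\mathbf K^{1/2}(\mathbf I+\mathbf K^{1/2}\mathbf D\mathbf K^{1/2})^{-1}\mathbf K^{1/2}=\mathbf K-\mathbf K\mathbf D\mathbf C .
$$

Two such matrices satisfy $\mathbf C'-\mathbf C=-\mathbf C(\mathbf D'-\mathbf D)\mathbf C'$. Since $\mathbf 0\preceq\mathbf C\preceq\mathbf K$, all blocks $\mathbf C(u,u')$ have norm at most $C$.

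By (1), $\|\mathbf K(u+1,u')-\mathbf K(u,u')\|\le C/p$. Hence $\|\mathbf C(u+1,u')-\mathbf C(u,u')\|_*\le C(1+\mathrm{tr}\mathbf D/p)$. This gives the following regularity property.

**(R)** The quantities $p^{-1}\mathrm{tr}(\mathbf R_j\mathbf C(u,u))$ and $g_{jl}(u,u'):=p^{-1}\mathrm{tr}(\mathbf R_j\mathbf C(u,u')\mathbf R_l\mathbf C(u',u))$ lie in $[0,C]$. They change by at most $C(1+\mathrm{tr}\mathbf D/p)/p$ when $u$ or $u'$ changes by one.

We also need a summation rule. If each sequence $a_j(\cdot)$ is nonnegative and its maximum plus its total variation is at most $B$, then

$$
\langle aX\rangle\le B\langle X\rangle . \tag{19}
$$

Indeed, $a_j$ is the integral of the indicators of its superlevel sets. Each such set is a union of intervals, and the number of intervals integrates to at most $B$.

**Lemma 2.** *Equation (4) has a unique nonnegative solution. For schedules $q,q'$ and arrays $\rho,\rho'$ with entries in $[0,L]$, the values $W_j(u)$ change by at most $C/p$ per slot, and*

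$$
W_j(u;q,\rho)-W_j(u;q',\rho')\le C\big(\langle q'-q\rangle+\langle\rho'-\rho\rangle\big),\qquad 0\le j\le J. \tag{20}
$$

*Proof.* In the variables $y_j(u)=\ln(\sigma_j^2+W_j(u))$, $j\ge1$, equation (4) is $y=\mathcal Ty$, where

$$
(\mathcal Ty)_j(u)=\ln\big(\sigma_j^2+\psi_j(u;\rho+qe^{-y})\big).
$$

The formula for $\mathbf C$ shows that $\psi_j$ is nonincreasing in $X$, and that

$$
\psi_j(u;e^{-\eta}X)\le e^{\eta}\psi_j(u;X),\qquad\eta\ge0 . \tag{21}
$$

Since $\psi_j\le C$, the map $\mathcal T$ is order-preserving and contracts the maximum norm by the factor $\chi=\max_jC/(\sigma_j^2+C)<1$. This proves existence and uniqueness. Regularity in $u$ follows from (R).

Next, $\partial\psi_j(u)/\partial X_l(u')=-g_{jl}(u,u')/p$. Integrating along a segment, and using (R) and (19), gives for bounded nonnegative arrays

$$
\psi_j(u;X)-\psi_j(u;X')\le C\langle X'-X\rangle . \tag{22}
$$

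Let $\eta=\langle q'-q\rangle+\langle\rho'-\rho\rangle$, and let $y,y'$ be the fixed points of the corresponding maps $\mathcal T,\mathcal T'$. Since $e^{-y}$ has bounded variation, (19) and (22) imply $y\le\mathcal T'y+C\eta$.

With $\Delta=\max(y-y')_+$, we also have $\mathcal T'y\le y'+\chi\Delta$. Thus $\Delta\le C\eta/(1-\chi)$, which proves (20) for $j\ge1$. The arrays $X,X'$ in (4) then satisfy $\langle X'-X\rangle\le C\eta$, so (22) covers $j=0$. ∎

The next lemma shows that the normalized traces of the covariance depend on how many regressors are retained over time, but not on how they are chosen.

**Lemma 3.** *Let $c_i\in\{0,1\}$ and $\hat\rho_i\in[0,L]$ be random, with each $\mathbf h_i$ independent of $\{\mathbf h_l,c_l,\hat\rho_l\}_{l<i}$. Let datum $i=(t,j)$ contribute $c_i\mathbf h_i\mathbf h_i^T/\sigma_j^2+\hat\rho_i\mathbf R_j/p$ to block $t$ of $\mathbf D$. Then, uniformly over such arrays and over $0\le j\le J$ and $u\le T$,*

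$$
E\big|p^{-1}\mathrm{tr}(\mathbf R_j\mathbf C(u,u))-W_j(u;c,\hat\rho)\big|=o(1).
$$

*Proof.* **Stage 1.** Fix deterministic arrays $(q,\rho)$ with entries in $[0,1]$ and $[0,L]$, and let $W,X$ solve (4). Form $\mathbf D_i$ from the actual contributions of data $1,\dots,i$ and the reference contributions $X_l(t)\mathbf R_l/p$ of the remaining data. Let $\mathbf C_i$ be its covariance, and put $U_i(j,u)=p^{-1}\mathrm{tr}(\mathbf R_j\mathbf C_i(u,u))$. Then $U_0(j,u)=W_j(u)$.

Fix $(j,u)$. For $i=(t,l)$, let $g_i$ be $g_{jl}(u,t)$ evaluated at $\mathbf C_{i-1}$. Pass from $\mathbf D_{i-1}$ to $\mathbf D_i$ by first adding the rank-one term. This changes $pU$ by

$$
-c_i\frac{\mathbf h_i^T\mathbf C_{i-1}(t,u)\mathbf R_j\mathbf C_{i-1}(u,t)\mathbf h_i}{\sigma_l^2+\mathbf h_i^T\mathbf C_{i-1}(t,t)\mathbf h_i}.
$$

By independence and (as2), the numerator and denominator differ from $g_i$ and $\sigma_l^2+U_{i-1}(l,t)$ by $O(p^{-1/2})$ in mean absolute value. The denominator is at least $\sigma_l^2$. These absolute bounds are unaffected by the dependence of $c_i$ on $\mathbf h_i$.

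Next replace $X_i$ by $\hat\rho_i$. Each of the two operations changes every covariance block by $O(1)$ in nuclear norm. The second therefore changes $pU$ by $-g_i(\hat\rho_i-X_i)+O(1/p)$. Altogether,

$$
p(U_i-U_{i-1})(j,u)=-g_i\Big[\hat\rho_i-\rho_i+\frac{c_i-q_i}{\sigma_l^2+W_l(t)}\Big]+O\big(|U_{i-1}(l,t)-W_l(t)|\big)+\xi_i, \tag{23}
$$

where $E|\xi_i|\le C/\sqrt p$.

**Stage 2.** Put $\Lambda=1+p^{-1}\sum_i\|\mathbf h_i\|^2$, so that $E\Lambda\le C$. By (R) and the nuclear-norm bound above, $g_i$ has total variation at most $C\Lambda$ along the data of each node.

Let $\Omega$ be any event on which $\|c-q\|_w+\|\hat\rho-\rho\|_w\le\eta$, and set $e_i=\max_{j,u}E[1_\Omega|U_i(j,u)-W_j(u)|]$. Summing (23) and applying (19) pathwise gives

$$
e_i\le C\eta E[\Lambda1_\Omega]+\frac C{\sqrt p}+\frac Cp\sum_{l<i}e_l .
$$

Gronwall's inequality yields $e_n\le C\eta E[\Lambda1_\Omega]+C/\sqrt p$.

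**Stage 3.** The pairs $(q,\rho)$ have an $\eta$-net in $\|\cdot\|_w$ whose size $M(\eta)$ does not depend on $p$. It is obtained by averaging over blocks of order $\eta p$ slots and rounding. Partition the sample space according to the net point nearest to $(c,\hat\rho)$. By Stage 2 and (20), the expectation in the lemma is at most $C\eta+CM(\eta)/\sqrt p$. Let $p\to\infty$ and then $\eta\to0$. ∎

The matrix $\mathbf P$ in (6)–(8) is the current diagonal block of $\mathbf C$ for the arrays $c$ and $\rho+\nu$, truncated after the last processed datum. Lemma 3 therefore applies to it. Write $\hat v_i:=p^{-1}\mathrm{tr}(\mathbf R_j\mathbf P)$ for the value just before datum $i=(t,j)$ is processed.

**Lemma 4.** *Let $q,c,\beta$ have entries in $[0,1]$, and let $\hat\rho$ have entries in $[0,L]$. Suppose that, for every $i=(t,j)$ and some $\eta_i\ge0$,*

$$
\hat\rho_i\le\frac{\beta_i}{\sigma_j^2+W_j(t;c^{<i},\hat\rho^{<i})}+\eta_i .
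$$

*With $\Theta:=\langle c-q\rangle+\langle\beta-b(q)\rangle+p^{-1}\sum_i\eta_i$, it holds that $W_0(t;c^{\le Jt},\hat\rho^{\le Jt})\ge V_q(t)-C\Theta$.*

*Proof.* Take $\rho,v$ from (5), and put $D_i=\langle(\hat\rho-\rho)^{\le i}\rangle$. By (20),

$$
\hat\rho_i-\rho_i\le\frac{\beta_i-b(q_i)}{\sigma_j^2+v_i}+C\big(\langle c-q\rangle+D_{i-1}\big)+\eta_i .
$$

Lemma 2 also gives $|v_{i+J}-v_i|\le C/p$. Summing over intervals and using (19), we get $D_i\le C\Theta+Cp^{-1}\sum_{l<i}D_l$. Hence $D_n\le C\Theta$, and (20) completes the proof. ∎

In particular, applying Lemma 4 to the loadings of another schedule $q'$ gives

$$
V_{q'}(t)\ge V_q(t)-C\big(\langle q'-q\rangle+\langle b(q')-b(q)\rangle\big). \tag{24}
$$

## Appendix C: Proof of Theorem 2

**Stage 1.** For any rule, $(1_{\{|z|>\tau\}}-c_i)(z^2-\tau^2)\ge0$. Taking $\tau=\tau(\hat q_i)$ gives $\hat E[c_i(z^2-1)]\le b(\hat q_i)$, which also holds trivially when $\hat q_i=0$. By (as2), $\hat E|\omega^2-\sigma_j^2-\hat v_i|\le C/\sqrt p$. Hence, for a suitable constant $C_1$,

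$$
\rho_i^*\le\hat\rho_i:=\frac{b(\hat q_i)}{\sigma_j^2+\hat v_i}+\frac{C_1}{\sqrt p}. \tag{25}
$$

**Stage 2.** Denote the given policy by $c^\circ$, and set $\delta=(\ln p)^{-1/2}$. Construct a more informative experiment recursively:

- If $\hat E[c_i^\circ]>1-\delta$, set $c_i=1$. Otherwise set $c_i=c_i^\circ$.
- Use the coefficients (9) of this new rule.
- Supply a side observation with $\nu_i=\hat\rho_i-\rho_i^*$.

The original record is a function of the new one, so it suffices to bound estimators in the new experiment. Theorem 1 applies and gives $\max_iK_i\le e^{C\sqrt{\ln p}}=o(p)$.

The differences $c_i-E[c_i|\mathcal F_{i-1}]$ are bounded martingale differences. Doob's inequality and (14) therefore give $E\|c-\hat q\|_w=o(1)$. The same argument applies to $c^\circ$. Since $|\hat E[c_i^\circ]-\hat q_i|\le\delta$, we also have $E\|c^\circ-\hat q\|_w=o(1)$.

**Stage 3.** The total loading of datum $i$ is $\hat\rho_i$. By Lemma 3, $E|\hat v_i-W_j(t;c^{<i},\hat\rho^{<i})|=o(1)$ uniformly in $i$. In view of (25), Lemma 4 applies pathwise with $q=\hat q$, $\beta=b(\hat q)$ and $E\Theta=o(1)$. Using Lemma 3 once more,

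$$
p^{-1}E\,\mathrm{tr}\mathbf P_{Jt}=E\,W_0(t;c^{\le Jt},\hat\rho^{\le Jt})+o(1)\ge E[V_{\hat q}(t)]-o(1).
$$

The first inequality in (18) proves the theorem. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Constants here may depend on $\delta$. We have $\boldsymbol\mu_i=\mathbf 0$ and $\nu_i=0$, with $\rho_i$ given by (5). Put

$$
y_i:=\max_{l\le i}K_l/p+E\|(c-q)^{\le i}\|_w^2 .
$$

**Stage 1.** For $i=(t,j)$, let $\mathbf d_i=\hat{\mathbf s}-\mathbf s_j(t)$, with $\hat{\mathbf s}$ taken just before datum $i$ is processed. This is a sum of at most $Jd$ corrections from (8), each multiplied by a bounded power of $\mathbf A$.

A correction with innovation $u=x-\mathbf h^T\hat{\mathbf s}$ equals $c\,\mathbf P'\mathbf hu/(\sigma^2+\mathbf h^T\mathbf P'\mathbf h)$, where $\mathbf P'$ is the covariance before (8). Its squared norm is at most $Cu^2$. Independence and the coupling behind (18) give $Eu^2\le C(1+K_{l-1}/p)$ for datum $l$. Thus $E\|\mathbf d_i\|^2\le C(1+y_{i-1})$.

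Lemma 3, boundedness and (20) give $E(\hat v_i-v_i)^2\le Cy_{i-1}+o(1)$. Therefore

$$
\varepsilon_i^2:=\frac{1+\|\mathbf d_i\|^2}p+(\hat v_i-v_i)^2\qquad\text{satisfies}\qquad E\varepsilon_i^2\le Cy_{i-1}+o(1). \tag{26}
$$

**Stage 2.** Let $\Pi(a,w)=\Pr\big(|a+\sqrt w\,z|\le\tau(q_i)\sqrt{\sigma_j^2+v_i}\big)$. For $w\ge\sigma_j^2$, its first four $a$-derivatives are bounded uniformly in the threshold, and $\partial_w\Pi=\frac12\partial_a^2\Pi$. With $\Pi$ evaluated at $(\mathbf h^T\mathbf d_i,\omega^2)$, the quantities (9) are

$$
\hat q_i=1-E_{\mathbf h}\Pi,\qquad\boldsymbol\mu_i^*=E_{\mathbf h}[\mathbf h\,\partial_a\Pi],\qquad\rho_i^*=-E_{\mathbf h}\partial_a^2\Pi .
$$

At $(0,\sigma_j^2+v_i)$ we have $1-\Pi=q_i$ and $-\partial_a^2\Pi=\rho_i$. Moreover, $\partial_a\Pi(0,w)=0$. Thus, for unit $\mathbf u$,

$$
|\mathbf u^T\boldsymbol\mu_i^*|\le CE_{\mathbf h}|\mathbf u^T\mathbf h||\mathbf h^T\mathbf d_i|\le C\|\mathbf d_i\|/p .
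$$

Together with (as2), these facts yield

$$
(\hat q_i-q_i)^2+(\rho_i^*-\rho_i)^2+p\|\boldsymbol\mu_i^*\|^2\le C\varepsilon_i^2 . \tag{27}
$$

Since $q_i\le1-2\delta$, Markov's inequality also gives $\Pr(\hat q_i>1-\delta)\le CE\varepsilon_i^2$.

**Stage 3.** Substituting into (13) gives $K_i-K_{i-1}\le Cy_{i-1}+o(1)$. Doob's inequality, (14), (26) and (27) give

$$
E\|(c-q)^{\le i}\|_w^2\le\frac Cp+\frac Cp\sum_{l\le i}E\big(E[c_l|\mathcal F_{l-1}]-q_l\big)^2\le o(1)+\frac Cp\sum_{l<i}y_l .
$$

Hence $y_i\le o(1)+Cp^{-1}\sum_{l<i}y_l$, and $y_n=o(1)$ by Gronwall's inequality.

Lemma 3 and (20) now show that $p^{-1}E\,\mathrm{tr}\mathbf P_{Jt}=V_q(t)+o(1)$. By (18), the MSD of $\hat{\mathbf s}_{Jt}$ is also $V_q(t)+o(1)$. As in Stage 1, $E\|\hat{\mathbf s}_{Jt}-\mathbf s_j(t)\|^2\le C$, so the same holds at every node. ∎

*Proof of Corollary 1.* (i) Enlarge the policy by also retaining a datum whenever the node's retained count would otherwise fall below its cumulative schedule. The excess of the new count over the schedule stays between $0$ and $1+p\langle c-q\rangle$. We may thus assume $E\|c-q\|_w\to0$, so the schedule of Theorem 2 satisfies $E\|\hat q-q\|_w\to0$.

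Concavity gives $b(\hat q_i)-b(q_i)\le b'(q_i)(\hat q_i-q_i)$, and $b'(q_i)$ is constant at each node. Hence $\langle b(\hat q)-b(q)\rangle\le C\|\hat q-q\|_w$. Apply (24) and Theorems 2 and 3.

(ii) Here $E(\sum_i\hat q_i-k)_+=o(p)$. Scale $\hat q$ down to meet the budget. The entries change by $o(p)$ in total on average, and $b$ is uniformly continuous, so (24) gives the lower bound. For attainment, take a near-minimizing schedule and cap its entries at $1-2\delta$. Apply Theorem 3 and (24), letting $\delta\to0$ sufficiently slowly.

(iii) The probability of silence does not depend on the state. The posterior is thus exactly the Gaussian law given by (6) and (8). Apply Lemma 3 with $\hat\rho=0$, followed by (20). ∎

## Appendix E: Proof of Theorem 4

The argument applies to any $\bar q>0$ and $\bar b\ge0$.

**Stage 1.** The reference model consists of $p$ copies of a scalar model. Rescale slots by $1/p$. By Lemma 2, its smoothing variances at time $u$ with horizon $a$ have locally uniform subsequential limits $w(u|a)$, for $0\le u\le a$. Put $v(a)=w(a|a)$.

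The forward covariance and backward information recursions of the scalar smoother are consistent one-step schemes with step $1/p$. In the limit they give

$$
w=\frac P{1+ZP},\qquad P'=\varsigma+2fP-XP^2,\qquad -Z'=X+2fZ-\varsigma Z^2, \tag{28}
$$

where primes denote $u$-derivatives, $P(0)=\gamma$, $Z(a)=0$, and

$$
X(u)=\frac{\bar b}{\sigma^2+v(u)}+\frac{\bar q}{\sigma^2+w(u|a)} .
$$

Suppose that two solutions on a bounded horizon have values of $\ln(\sigma^2+w)$ within $\eta$ of each other. Their functions $X$ are then within a factor $e^\eta$. By (21), so are their functions $w$, and the bound improves to $\chi\eta$ with $\chi<1$. The solution is therefore unique, and $V_q(\lfloor ap\rfloor)\to v(a)$.

This stage also covers $f=\varsigma=0$. In that case $w(u|a)=v(a)$ and $1/v(a)=1/\gamma+\int_0^aX(u)\,du$. Differentiating, with $\kappa=\bar qa$, gives

$$
\frac{d\kappa}{dv}=\frac{\theta\kappa}{\sigma^2+v}-\frac{\theta(\sigma^2+v)}{v^2},\qquad \kappa(\gamma)=0,
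$$

whose solution is (12).

**Stage 2.** Let $M=\max_uw(u|a)$. Since $f\le0$ and $X\ge\bar q/(\sigma^2+M)$, equation (28) gives $M\le\max\{\gamma,\sqrt{\varsigma(\sigma^2+M)/\bar q}\}$. Thus $w$ is bounded, and $X$ is bounded above and away from zero, uniformly in $a$.

For a given $X$, the difference of two forward solutions decays at rate $X(P+\tilde P)-2f$. The difference of two backward solutions decays at rate $\varsigma(Z+\tilde Z)-2f$. Both rates are bounded away from zero after unit time, so boundary values are forgotten uniformly.

Now let

$$
\eta=\limsup_{u\to\infty}\ \sup_{a\ge u,\ h\ge0}\Big|\ln\frac{\sigma^2+w(u+h|a+h)}{\sigma^2+w(u|a)}\Big| .
$$

For any $\eta'>\eta$, the original and shifted functions $X$ are within a factor $e^{\eta'}$ beyond some time $u_0$. The value of $P$ at $u_0$ is forgotten, so the contraction of Stage 1 gives $\eta\le\chi\eta'$. Hence $\eta=0$.

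It follows that $v(a)$ converges to some $v$, and that $w(a+u|a)$ converges for each $u\le0$. The limit solves (28) on $(-\infty,0]$ with constant loading $\rho=\bar b/(\sigma^2+v)$, and $(Z,w)=(0,v)$ at $u=0$.

Apply the same shift comparison to this limit as $u\to-\infty$, now using the forgetting of $Z$. It shows that $w$, and hence $X$, converges. Therefore $(Z,w)$ tends to an equilibrium.

**Stage 3.** Define

$$
H(Z,w)=\varsigma Z(1-Zw)+2fZw+\rho w+\bar q\ln(\sigma^2+w).
$$

From (28), $Z'=-\partial_wH$ and $w'=\varsigma(1-2Zw)+2fw=\partial_ZH$. So $H$ is constant along the solution.

At the equilibrium, $\varsigma Z=f+\varsigma/(2w)$ and $\varsigma Z^2-2fZ=X$. These two relations give (10), and the value of $H$ there is

$$
f+\frac\varsigma{2w}-\frac{\bar qw}{\sigma^2+w}+\bar q\ln(\sigma^2+w).
$$

Equating this with $H(0,v)=\rho v+\bar q\ln(\sigma^2+v)$ gives (11).

For uniqueness, multiply (10) by $w^2$. The right side becomes strictly increasing in $w$, from $0$ to $\infty$, so (10) defines $w$ as a smooth function of $\rho$. The equilibrium is a critical point of $H$, so the critical value has derivative $w$ with respect to $\rho$. Along $\rho=\bar b/(\sigma^2+v)$, the left side of (11) minus its right side therefore has $v$-derivative

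$$
\frac{\bar b(\sigma^2+w)}{(\sigma^2+v)^2}+\frac{\bar q}{\sigma^2+v}>0 .
$$

Thus the positive solution is unique. ∎

## References

[1] Z. Wang, Z. Yu, Q. Ling, D. Berberidis, and G. B. Giannakis, "Decentralized RLS with data-adaptive censoring for regressions over large-scale networks," arXiv:1612.08263.

[2] D. Berberidis, V. Kekatos, and G. B. Giannakis, "Online censoring for large-scale regressions with application to streaming big data," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[3] D. Berberidis and G. B. Giannakis, "Data sketching for large-scale Kalman filtering," arXiv:1606.08136.

[4] E. Msechu and G. B. Giannakis, "Sensor-centric data reduction for estimation with WSNs via censoring and quantization," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[5] K. You, L. Xie, and S. Song, "Asymptotically optimal parameter estimation with scheduled measurements," *IEEE Trans. Signal Process.*, vol. 61, 2013.

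[6] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[7] A. Nayyar, T. Başar, D. Teneketzis, and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[8] J. Wu, Q.-S. Jia, K. H. Johansson, and L. Shi, "Event-based sensor data scheduling: Trade-off between communication rate and estimation quality," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[9] D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli, and L. Shi, "Stochastic event-triggered sensor schedule for remote state estimation," arXiv:1402.0599.

[10] B. Sorscher, R. Geirhos, S. Shekhar, S. Ganguli, and A. S. Morcos, "Beyond neural scaling laws: Beating power law scaling via data pruning," *Proc. NeurIPS*, 2022.

[11] G. Kolossov, A. Montanari, and P. Tandon, "Towards a statistical theory of data selection under weak supervision," arXiv:2309.14563.

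[12] H. Cui and Y. M. Lu, "Asymptotic theory of iterated empirical risk minimization, with applications to active learning," arXiv:2601.23031.

[13] A. Vakili and B. Hassibi, "A Stieltjes transform approach for studying the steady-state behavior of random Lyapunov and Riccati recursions," *Proc. IEEE Conf. Decision and Control*, 2008.

[14] M. Opper, "A Bayesian approach to on-line learning," in *On-Line Learning in Neural Networks*, Cambridge University Press, 1998.

[15] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[16] Z. Bai and W. Zhou, "Large sample covariance matrices without independence structures in columns," *Statistica Sinica*, vol. 18, 2008.

[17] S. Wagner, R. Couillet, M. Debbah, and D. T. M. Slock, "Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

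[18] V. A. Marchenko and L. A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Math. USSR-Sbornik*, vol. 1, 1967.
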